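# Overlap Can Make the Two-Step RAS/Newton Method Arbitrarily Slower than Newton's Method for Concave Mildly Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the system of $N$ equations

$$F(u):=\beta(u)+Au-r=0, \tag{1}$$

where the map $\beta$ is diagonal. Following Brenner [2], we assume:

- $(A_1)$ Every component $\beta_k\in C^1(\mathbb R)$ is nondecreasing and concave.
- $(A_2)$ The Jacobian $\beta'(u)+A$ is a nonsingular M-matrix for every $u$.

We also assume that (1) and its subdomain problems are solvable, which is automatic when $A$ itself is a nonsingular M-matrix [10]. The solution is denoted by $u^*$. A vector with $F(u)\le0$ is called a *subsolution*.

It is proved in [2] that the one-level RASPEN method [5] converges globally for (1), and monotonically after the first step. That paper also considers a simpler *two-step scheme*, the NKS-RAS method of [3], which alternates a nonlinear restricted additive Schwarz (RAS) sweep with a Newton step for (1). Without overlap, the two methods are shown to coincide. With overlap, it is stated without proof that the two-step scheme has the same global and monotone convergence properties. The methods are compared numerically in [1, 2, 4], but we know of no bound relating their iteration counts in the overlapping case. The cycles of Schwarz-preconditioned Newton methods found in [9] concern problems outside this class.

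We show that overlap separates the two methods. All methods below are undamped and use exact solves, and they are compared from a common subsolution.

- **The two-step scheme can be arbitrarily slower than Newton's method.** Take the one-dimensional Laplacian with an even number $K\ge4$ of equal blocks, an overlap smaller than half a block, and *any* partition of unity. For some $\beta$, Newton's method and RASPEN are exact after three iterations, while the two-step scheme needs at least $(K-18)/4$ iterations to halve the error. Its iterates are not monotone, so that part of the statement in [2] is false (Theorem 2).
- **The example is extremal.** Three iterations cannot be replaced by two. For piecewise affine $\beta$ with $q$ kinks and an M-matrix $A$, the two-step scheme needs at most $q+1$ iterations from any initial guess below $u^*$, and the example needs at least $q$. Global convergence does hold (Proposition 1 and Remark 1).
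- **RASPEN can also be improved, by a factor that depends on the geometry.** Gluing the local solutions by their maximum gives a monotone two-step scheme that is at least as fast as all three methods. On strip-like decompositions, RASPEN is within a factor two of this scheme, and two is sharp. At a cross point, with heterogeneous coefficients, the factor is unbounded (Theorems 1 and 3).

Several ingredients are known. Taking maxima of subsolutions is Perron's device, familiar in Schwarz methods for obstacle and Bellman problems. The limited speed of fronts under Newton-type iterations is discussed in [2, 11]. A loosely related loss of monotonicity occurs for multi-step greedy policies in dynamic programming [6]. The new mechanism here is that linear gluing *creates* a front in a region where Newton's method never meets one.

We first recall some order properties; see [10] and, for an analogue of (c), [7, Lemma 4.9]. Write $\mathcal L_v(x)=\beta(v)+\beta'(v)(x-v)$. The Newton iterate $\mathcal N(v)$ is the solution $x$ of $\mathcal L_v(x)+Ax=r$. In each component, concavity gives

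$$\beta(x)\le\mathcal L_v(x),\qquad\text{and}\qquad \mathcal L_w(x)\le \mathcal L_v(x)\ \text{ if } w \text{ lies between } v \text{ and } x. \tag{2}$$

**Lemma 1 (Order properties)**

*(a) If $F(v)\le F(w)$ on a set $\Omega$ of nodes and $v\le w$ off $\Omega$, then $v\le w$.*

*(b) $\mathcal N(v)$ is a subsolution for every $v$.*

*(c) If $w$ is a subsolution and $v\le w$, then $w\le\mathcal N(w)$ and $\mathcal N(v)\le\mathcal N(w)$.*

*Proof* Since $\beta$ is diagonal, $F(w)-F(v)=F'(\xi)(w-v)$ for some $\xi$. Principal submatrices of $F'(\xi)$ are M-matrices, which gives (a). Part (b) follows from (2). In (c), $x=\mathcal N(w)=w-F'(w)^{-1}F(w)\ge w$. Hence $\mathcal L_v(x)+Ax\ge r$ by (2), and so $x\ge\mathcal N(v)$. □

Section 2 contains the upper bounds, and Sections 3 and 4 the lower bounds. Section 5 shows that the two-step scheme can also lose positivity for the porous medium nonlinearity used in [2].

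## 2 Comparison of the methods

Let $\Omega_1,\dots,\Omega_K$ cover $\{1,\dots,N\}$. The *weights* $E_i$ are nonnegative diagonal matrices, supported in $\Omega_i$, with $\sum_iE_i=I$. The local solution $G_i(u)$ is defined by $F(G_i(u))=0$ on $\Omega_i$ and $G_i(u)=u$ elsewhere. Put

$$G(u)=\sum_iE_iG_i(u),\qquad \widehat G(u)=\max_iG_i(u),$$

where the maximum is componentwise. The map $G$ is the one associated in [2] with the RAS multi-splitting of [8].

By Lemma 1(a), the maps $G_i$, $G$ and $\widehat G$ are isotone and fix $u^*$. If $u$ is a subsolution, then $G_i(u)\ge u$. In that case $G_i(u)$ and $\widehat G(u)$ are subsolutions too, because the off-diagonal entries of $A$ are nonpositive. The vector $G(u)$ need not be one.

From a common $u_0$ we define Newton's method, the two-step scheme and the *max scheme* by

$$u^{\rm N}_{n+1}=\mathcal N(u^{\rm N}_n),\qquad u^{\rm T}_{n+1}=\mathcal N(G(u^{\rm T}_n)),\qquad u^{\max}_{n+1}=\mathcal N(\widehat G(u^{\max}_n)).$$

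The RASPEN iterates $u_n^{\rm R}$ are those of Newton's method for $u-G(u)=0$, whose Jacobian is nonsingular by [2, Proposition 2]. For disjoint subdomains, RASPEN is the block Jacobi-Newton method and coincides with the two-step scheme [2, Proposition 3].

The following condition holds for intervals and strips with moderate overlap, but typically fails at cross points.

- $(C)$ If $k\in\Omega_i$, $l\notin\Omega_i$ and $A_{kl}\ne0$, then $l$ belongs to only one subdomain.

**Theorem 1 (Comparison)** *Let $u_0$ be a subsolution. Then $(u_n^{\max})$ is nondecreasing and, for all weights and all $n$,*

$$u_n^{\rm N}\le u_n^{\rm R}\le u_n^{\max}\le u^*,\qquad u_n^{\rm T}\le u_n^{\max}.$$

*If $(C)$ holds, then also $u_n^{\max}\le u^{\rm R}_{2n}$.*

*Proof* By Lemma 1, the vectors $u_n^{\max}$ are subsolutions, increase, and stay below $u^*$. If $u_n^{\rm T}\le u_n^{\max}$, then $G(u_n^{\rm T})\le\widehat G(u_n^{\max})$, and Lemma 1(c) gives $u_{n+1}^{\rm T}\le u_{n+1}^{\max}$.

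To treat RASPEN, we give each subdomain its own copy of its unknowns, as in the parallel Schwarz method. For $\mathbf v=(v_i)\in\prod_i\mathbb R^{\Omega_i}$ and $u\in\mathbb R^N$, put

$$E\mathbf v=\sum_iE_iv_i,\qquad \iota u=(u|_{\Omega_i})_i,\qquad \mathbf G(u)=(G_i(u)|_{\Omega_i})_i.$$

Let $\mathbf F(\mathbf v)_i$ be the restriction to $\Omega_i$ of $F$, evaluated at the vector equal to $v_i$ on $\Omega_i$ and to $E\mathbf v$ elsewhere.

The map $\mathbf F$ has the form (1), with nonpositive off-diagonal entries, and $\mathbf F(\iota u)=\iota F(u)$. Let $w$ be the nodewise maximum of the $v_i$ and let $x=F'(w)^{-1}\mathbf 1>0$. Then $\mathbf F'(\mathbf v)\iota x\ge\iota F'(w)x>0$, so $\mathbf F'(\mathbf v)$ is a nonsingular M-matrix. Lemma 1 therefore applies to $\mathbf F$ and to its Newton map $\mathbf N$, and $\mathbf N(\iota u)=\iota\mathcal N(u)$.

Differentiating the local equations shows that $\mathbf v=\mathbf N(\mathbf G(u))$ satisfies $v_i=G_i(u)+G_i'(u)(E\mathbf v-u)$ on $\Omega_i$. Multiplying by $E_i$ and summing, we see that $E\mathbf v$ is the RASPEN iterate following $u$. Hence $u_n^{\rm R}=E\mathbf v_n$, where

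$$\mathbf v_0=\iota u_0,\qquad \mathbf v_{n+1}=\mathbf N(\mathbf G(u_n^{\rm R})). \tag{3}$$

Each $\mathbf v_n$ is a subsolution of $\mathbf F$, so $\mathbf v_n\le\mathbf G(u_n^{\rm R})$ by Lemma 1(a). Applying $E$ gives $u_n^{\rm R}\le G(u_n^{\rm R})$, which makes $\mathbf G(u_n^{\rm R})$ a subsolution of $\mathbf F$. Thus

$$\mathbf v_n\le\mathbf G(u_n^{\rm R})\le\mathbf v_{n+1}\le\iota u^*. \tag{4}$$

Suppose that $\iota u_n^{\rm N}\le\mathbf v_n\le\iota u_n^{\max}$. Then $\iota u_n^{\rm N}\le\mathbf G(u_n^{\rm R})\le\iota\widehat G(u_n^{\max})$, and the last two vectors are subsolutions. Lemma 1(c) gives the same bounds for $n+1$. Applying $E$ proves the first assertion.

Under $(C)$, for a subsolution $w$, the vectors $G(w)$ and $\widehat G(w)$ agree at every node that supplies boundary data to a subdomain. Hence $\mathbf G(G(w))=\mathbf G(\widehat G(w))\ge\iota\widehat G(w)$. Suppose that $u_{2n}^{\rm R}\ge w:=u_n^{\max}$. By (4), $u^{\rm R}_{2n+1}\ge G(w)$, so $\mathbf G(u^{\rm R}_{2n+1})\ge\iota\widehat G(w)$. Lemma 1(c) yields $u^{\rm R}_{2n+2}\ge u_{n+1}^{\max}$. □

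Theorem 1 gives no lower bound on $u_n^{\rm T}$. The following weaker statements hold.

**Proposition 1 (Convergence of the two-step scheme)**

*(a) The two-step scheme converges to $u^*$ from every $u_0$.*

*(b) If $u_0$ is a subsolution and $u_2^{\rm N}=u^*$, then $u_2^{\rm T}=u^*$.*

*(c) Let $A$ be a nonsingular M-matrix. In place of $(A_1)$, let the $\beta_k$ be nondecreasing, concave and piecewise affine, with $q$ kinks in total, and let $\beta'$ be the left derivative. If $u_0\le u^*$, then $u^{\rm T}_{q+1}=u^*$.*

*Proof* (a) Let $B=F'(u^*)$ and $x=B^{-1}\mathbf 1>0$. Define $x_i$ by $Bx_i=0$ on $\Omega_i$ and $x_i=x$ elsewhere. Then $x_i<x$ on $\Omega_i$, so there is $\theta\in(0,1)$ with $x_i\le\theta x$ on $\Omega_i$ for all $i$. We claim that, for $\lambda\ge0$,

$$0\le u^*-u\le\lambda x\quad\Longrightarrow\quad 0\le u^*-G(u)\le\theta\lambda x,\quad 0\le u^*-\mathcal N(u)\le\lambda x. \tag{5}$$

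By concavity, $F(u^*-\lambda x_i)\le-\lambda Bx_i=0$ on $\Omega_i$. Lemma 1(a) gives $G_i(u)\ge u^*-\lambda x_i$, which proves the first bound. Next put $z=u^*-\lambda x$. Since $z\le u\le u^*$, (2) gives $\mathcal L_u(z)+Az-r\le-\lambda Bx\le0$, so $z\le\mathcal N(u)$. This proves (5). As $u_1^{\rm T}\le u^*$ for every $u_0$, (a) follows.

(b) Let $v=u_1^{\rm N}$. From $\mathcal N(v)=u^*$ we get $\mathcal L_v(u^*)=\beta(u^*)$, so $\beta$ is affine on $[v,u^*]$. Let $w=G(u_0)\in[u_0,u^*]$. Then $\mathcal L_w(v)\le\mathcal L_{u_0}(v)$: where $w\le v$ this is (2), and elsewhere $\mathcal L_w(v)=\beta(v)$. Hence $u_1^{\rm T}\ge v$. It follows that $G(u_1^{\rm T})\in[v,u^*]$ and $u_2^{\rm T}=u^*$.

(c) The proof of (5) remains valid. For $e\ge0$ we can write

$$-F(u^*-e)=Be+\sum_l\mu_l\,(e(k_l)-\psi_l)_+\mathbf 1_{k_l},$$

with at most $q$ terms, where $\mu_l,\psi_l>0$ and $\mathbf 1_k$ is a coordinate vector. Call $l$ active at step $n$ if $\psi_l\le(u^*-G(u_n^{\rm T}))(k_l)$. Let $\lambda_n$ be the largest ratio $\psi_l/x(k_l)$ over active $l$, or zero if there is none.

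The error $e=u^*-u^{\rm T}_{n+1}$ solves $Be+\sum_{l\text{ active}}\mu_l(e(k_l)-\psi_l)\mathbf 1_{k_l}=0$. The left side is nonnegative at $\lambda_nx$, so $0\le e\le\lambda_nx$. By (5), $\lambda_{n+1}\le\theta\lambda_n$. There are at most $q$ possible positive values, so $\lambda_q=0$. □

## 3 Lower bound for the two-step scheme

Let $A=\operatorname{tridiag}(-1,2,-1)$, $r=0$ and $L=N+1$. We regard vectors as functions on $\{0,\dots,L\}$ that vanish at both ends, and we put $\ell(k)=L-k$.

The *uniform decomposition* has $N=KH$ and blocks $\{(j-1)H+1,\dots,jH\}$. The subdomain $\Omega_j$ is block $j$ extended by $\delta$ nodes into each neighboring block, where $1\le\delta\le H/2-1$. Thus $\Omega_j$ is the open interval $(a_j,b_j)$, with

$$a_j=(j-1)H-\delta,\qquad b_j=jH+\delta+1,$$

except that $a_1=0$ and $b_K=L$. Condition $(C)$ holds, and the nodes $b_{j-1}$ and $b_{j-1}+1$ belong only to $\Omega_j$. The *RAS weights* are the indicators of the blocks.

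The nonlinearity is placed on a set $Z$ of nodes, called *gates*. Each gate has a threshold $\psi_k>0$ and a slope $\mu_k>0$. Let $\rho$ be a convex $C^1$ function with $\rho(t)=t_+$ for $|t|\ge\eta$, and set

$$\beta_k(u)=-\mu_k\,\rho(-u-\psi_k)\quad(k\in Z),\qquad \beta_k=0\quad(k\notin Z).$$

Then $(A_1)$ and $(A_2)$ hold, and $u^*=0$ for small $\eta$. We describe all iterates and local solutions by their errors $e=-u$, for which (1) reads $Ae+\mu\rho(e-\psi)=0$.

A gate $k$ is *closed* in $e$ if $e(k)>\psi_k+\eta$, and *open* if $e(k)<\psi_k-\eta$. At a closed gate the linearized equation is

$$(Ae)(k)+\mu_k(e(k)-\psi_k)=0. \tag{6}$$

At open gates and off $Z$ it is $(Ae)(k)=0$. For $S\subset Z$, let $e^S$ satisfy (6) on $S$ and $Ae^S=0$ elsewhere. This is the Newton iterate from any vector in which $S$ is closed and $Z\setminus S$ is open. In particular, $-e^S$ is a subsolution. The maximum principle gives $0\le e^S\le\max\psi$.

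Some slopes will equal a large parameter $M$, which is chosen last, and we take $\eta=M^{-2}$. If a vector is bounded independently of $M$ and satisfies (6) with $\mu_k=M$, then

$$e(k)=\psi_k+O(1/M). \tag{7}$$

**Lemma 2** *Let $\Omega=(a,b)$ be an interval whose gates all have slope $M$. Let $p$ be a function on $[a,b]$, independent of $M$, such that $p=\psi$ and $Ap<0$ at the gates of $\Omega$, and $Ap=0$ at its other nodes. If the boundary data at $a$ and $b$ equal $p+O(1/M)$, then for large $M$ all gates of $\Omega$ are closed in the local solution.*

*Proof* Let $v$ solve the linear local problem with (6) at every gate. The maximum principle, with constant barriers $\pm C/M$, gives $v-p=O(1/M)$. At a gate, $M(v(k)-\psi_k)=-(Av)(k)$ therefore tends to $-(Ap)(k)>0$. For large $M$ every gate is closed in $v$, so $v$ solves the nonlinear local problem. □

**Theorem 2 (Slowdown and loss of monotonicity)** *Consider the uniform decomposition with $K\ge4$ even and with arbitrary weights. There exist $\beta$ satisfying $(A_1)$ and $(A_2)$, and a subsolution $u_0$, with the following properties.*

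*(a) Newton's method, RASPEN, block Jacobi-Newton and the max scheme all reach $u^*$ within three iterations.*

*(b) For $1\le n<K/2$,*

$$\|u_n^{\rm T}-u^*\|_\infty\ \ge\ \frac{K-2n-1}{K+16}\,\|u_0-u^*\|_\infty .$$

*(c) The vector $u_0$ is itself the two-step iterate of some $u_{-1}\le u^*$, and yet $u_1^{\rm T}\not\ge u_0$.*

*For the RAS weights, the data can also be chosen so that (a) and (c) hold and the two-step scheme needs at least $K$ iterations to reach $u^*$ from $u_0$.*

*Proof* Let $i\le K-2$, and let $y\in\Omega_i\cap\Omega_{i+1}$ be a node with $(E_i)_{yy}\ge1/2$. We specify $i$ and $y$ in Step 6. Three gates near this overlap will make the first iteration increase the error to their right. That increase will close further gates, which then reopen at most one per iteration.

*Step 1: the data.* Put

$$a=a_{i+1},\quad s=b_i,\quad z=s+1,\quad d=\frac{y-a}4,\quad c=a+d,\quad \sigma=\frac Lc>1,$$

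so that $a<c<y<s$. Define

$$e_0(k)=\begin{cases}\ell(k)+\sigma(k-c)+2\sigma(k-y)_+,&0\le k\le s,\\ \ell(k),&z\le k\le L.\end{cases}$$

Then $e_0(0)=0$, and $e_0$ has a strict maximum at $s$. The vector $Ae_0$ vanishes except at three nodes:

$$(Ae_0)(y)=-2\sigma,\qquad (Ae_0)(s)>0,\qquad (Ae_0)(z)=\ell(s)-e_0(s)<0.$$

Let $h$ be the affine function that agrees with $e_0$ at $a$ and $b_{i+1}$. Since $e_0(a)=\ell(a)-\sigma d$ and $e_0(b_{i+1})=\ell(b_{i+1})$, we have $h>0$ and

$$\ell-\sigma d<h<\ell\quad\text{on }\Omega_{i+1}. \tag{8}$$

Place gates at $y$, $s$ and $z$, with

$$\begin{aligned}
\psi_y&=\ell(y)+\sigma d, &\mu_y&=1/d,\\
\psi_s&=e_0(s)+(Ae_0)(s), &\mu_s&=1,\\
\psi_z&=\tfrac12\big(h(z)+\ell(z)\big),\qquad &\mu_z&=\frac{e_0(s)-\ell(s)}{\ell(z)-\psi_z}.
\end{aligned}$$

Because $e_0(y)=\ell(y)+3\sigma d$, equation (6) holds at all three nodes. Hence $e_0=e^{\{y,s,z\}}$. In $e_0$, the gates $y$ and $z$ are closed and $s$ is open.

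The vector $e^{\{y\}}$ is linear on $[0,y]$ and equals $t\ell$ on $[y,L]$, where

$$\frac{tL}{y}+\frac{t\ell(y)-\psi_y}{d}=0.$$

The left side increases with $t$ and equals $L/y-L/c<0$ at $t=1$. Therefore

$$t>1,\qquad t\ell(y)<\psi_y. \tag{9}$$

Fix $0<\varepsilon<(t-1)/L$ and put $\varphi=\ell+\varepsilon\ell^2$. This function is strictly convex, vanishes at $L$, and satisfies $\ell<\varphi<t\ell$ on $[1,N]$. For $j=i+2,\dots,K$, place a gate at $z_j=b_{j-1}+1$ with threshold $\varphi(z_j)$ and slope $M$. It is the only gate of $\Omega_j$, it lies in no other subdomain, and it is open in $e_0$. The vector $u_0=-e_0=-e^{\{y,s,z\}}$ is a subsolution.

*Step 2: Newton's method.* The errors decrease, so open gates stay open. The first iterate is

$$e^{\{y,z\}}=e^{\{y\}}-\lambda g,\qquad g=(A+\mu_y\mathbf 1_y\mathbf 1_y^{\mathsf T})^{-1}\mathbf 1_z>0,$$

where

$$\lambda=\mu_z\big(e^{\{y,z\}}(z)-\psi_z\big)=\frac{\mu_z(t\ell(z)-\psi_z)}{1+\mu_zg(z)}>0.$$

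So $z$ is still closed, while $y$ is open by (9). The second iterate is $e^{\{z\}}$. It satisfies $(Ae^{\{z\}})(z)>0$, so $z$ is now open by (6). These strict inequalities do not involve $M$, so they have a margin $\eta$ when $M$ is large. The third iterate is $e^{\emptyset}=0$. Theorem 1, applied with and without overlap, gives (a).

*Step 3: the first two-step iteration.* From now on, let $e_n=-u_n^{\rm T}$. The residual of $e_0$ vanishes except at $s$, which belongs only to $\Omega_{i+1}$. All other local solves therefore leave $e_0$ unchanged.

By (8), the gates $y,s,z$ are open in $h$, so $h$ is the local solution on $\Omega_{i+1}$. After gluing, $s$ and $z$ are open. The glued value at $y$ is at least

$$\tfrac12\big(e_0(y)+h(y)\big)>\ell(y)+\sigma d=\psi_y,$$

so $y$ is closed. Hence $e_1=e^{\{y\}}$, and $e_1=t\ell>e_0$ on $[z,N]$.

*Step 4: a predecessor of $u_0$.* Take $e_{-1}=C(\mathbf 1_a+\mathbf 1_s)$ with $C>0$. The local solutions on $\Omega_j$, $j\ge i+2$, vanish. Since $\rho(e-\psi)\le e$ for $e\ge0$, those on $\Omega_i$ and $\Omega_{i+1}$ dominate the solutions of $Av+\mu v=0$ with the same boundary data. The latter are $C$ times fixed positive vectors. For large $C$, the gates $y,s,z$ are thus closed after gluing and the others are open. The next iterate is $e^{\{y,s,z\}}=e_0$. With Step 3, this proves (c).

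*Step 5: the front.* We claim that, for $1\le n\le K-i-1$, the gates $z_j$ with $j\ge i+1+n$ are closed in the local solutions computed from $e_n$.

For $n=1$, the boundary data of $\Omega_j$ lie on the line $t\ell$. Put $\gamma=(z_j-a_j)^{-1}+(b_j-z_j)^{-1}$. The solution $v$ of the linear local problem with (6) at $z_j$ satisfies

$$v(z_j)-\varphi(z_j)=\frac{\gamma}{M+\gamma}\big(t\ell(z_j)-\varphi(z_j)\big)>\eta$$

for large $M$. So $v$ is the local solution and the gate is closed.

Suppose that the claim holds for $n$, and put $m=i+1+n$. By (5) with $B=A$, the errors are bounded independently of $M$. Let $p$ be the piecewise affine interpolant of $\varphi$ at $z_{i+2},\dots,z_K,L$. By (7),

$$e_{n+1}=p+O(1/M)\quad\text{on }[z_m,L]. \tag{10}$$

For $j\ge m+1$ we have $a_j\ge z_m$, and $(Ap)(z_j)<0$ by strict convexity. Lemma 2 gives the claim for $n+1$. The induction has finitely many steps, so one value of $M$ serves for all of them.

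Since $\varphi>\ell$, Step 3 and (10) give

$$e_n(z_{i+1+n})>\ell(z_{i+1+n})\quad(1\le n\le K-i-1),\qquad e_{K-i}(z_K)>0. \tag{11}$$

*Step 6: choice of the overlap.* For the RAS weights, take $i=1$ and $y=H$. Then $e_{K-1}\ne0$ by (11), which proves the last assertion.

For arbitrary weights, take $i=K/2$ and any $y\in\Omega_i\cap\Omega_{i+1}$. The reflection $k\mapsto L-k$ preserves $A$ and the decomposition, and exchanges $\Omega_i$ with $\Omega_{i+1}$. We may therefore assume that $(E_i)_{yy}\ge1/2$. Here $\sigma<L/a\le2K/(K-1)\le8/3$ and $s-a<H$, so

$$\|e_0\|_\infty=e_0(s)\le\ell(s)+3\sigma(s-a)\le(K/2+8)H.$$

On the other hand,

$$\ell(z_{i+1+n})=(K/2-n)H-\delta-1\ge(K/2-n-\tfrac12)H.$$

Together with (11), this gives (b). □

**Remark 1** By Proposition 1(b), the number three in Theorem 2(a) cannot be lowered. The analysis of the two-step iterates also applies with $\eta=0$. For the RAS weights and $i=1$, the function $\beta$ then has $q=K+1$ kinks, and the scheme needs at least $q$ iterations from $u_{-1}$. Proposition 1(c) is thus sharp to within one iteration.

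## 4 Lower bounds for RASPEN

We now show that neither the factor two nor condition $(C)$ can be removed from Theorem 1. We keep the setting of Section 3, but all gates now have slope $M$ and threshold $\varphi(k)$, where $\varphi=\ell+\varepsilon\ell^2$ and $\varepsilon>0$. The initial error is $e_0=e^Z$.

Let $p$ be the piecewise affine function that vanishes at $0$ and $L$ and interpolates $\varphi$ on $Z$. By (7), $e_0=p+O(1/M)$. By strict convexity, $Ap<0$ at every gate except the first.

**Lemma 3** *Suppose that the subdomains include intervals $I_j=(a_j,b_j)$, $1\le j\le J$, with increasing endpoints, $a_1=0$, $b_J=L$ and $b_{j-1}\le a_{j+1}$. Suppose that each $I_j\cap I_{j+1}$ contains a gate, and that $I_j$ has weight one at $b_{j-1}$ and $a_{j+1}$, whenever these are defined. If $\nu<J$ and $\min Z\le a_{\nu+1}$, then for large $M$ RASPEN needs at least $J-\nu+1$ iterations to reach $u^*$.*

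*Proof* Let $e_n=-u_n^{\rm R}$. We claim that, for $j>n+\nu$, all gates are closed in the local solution on $I_j$ computed from $e_n$. For $n=0$ this is Lemma 2.

Assume the claim for $n$, and let $j>n+\nu$. The component of $-\mathbf v_{n+1}$ in (3) that belongs to $I_j$ is bounded by (4) and satisfies (6) at every gate of $I_j$. By (7), it equals $p+O(1/M)$ between the first and last gates of $I_j$, and up to $L$ if $j=J$. This range contains $b_{j-1}$, and also $a_{j+1}$ if $j<J$.

The weight of $I_j$ is one at these nodes, so $e_{n+1}=p+O(1/M)$ there. They supply the boundary data of all $I_j$ with $j>n+1+\nu$, and Lemma 2 completes the induction. Taking $n=J-\nu-1$ gives $e_{J-\nu}(b_{J-1})=p(b_{J-1})+O(1/M)>0$. □

**Theorem 3 (Sharpness of the comparison)** *In each of the following settings, with RAS weights, there are data satisfying $(A_1)$ and $(A_2)$ and an initial subsolution with the stated property.*

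*(a) For the tridiagonal matrix and uniform decomposition of Section 3, with $K$ even, RASPEN needs exactly $K$ iterations to reach $u^*$. The two-step scheme and block Jacobi-Newton need exactly $K/2$.*

*(b) Divide a $2H\times2H$ grid into four square blocks, each extended by $\delta$ layers, where $2\le\delta<H$. For a suitable reducible symmetric M-matrix $A$ with five-point sparsity, the two-step scheme reaches $u^*$ in one iteration, while RASPEN needs at least $\delta$.*

*Proof* (a) Let $Z$ be the union of the blocks of odd index. Lemma 3, with $J=K$ and $\nu=1$, shows that RASPEN needs at least $K$ iterations.

Let $S_n$ be the union of the odd blocks of index at least $2n+1$. We show by induction that the two-step error is $e^{S_n}$. Let $n<K/2$ and $k_0=\min S_n$. By (7), $e^{S_n}=p+O(1/M)$ on $[k_0,L]$. Lemma 2 shows that the gates in blocks $j\ge2n+3$ remain closed.

Moreover, $e^{S_n}=\tau+O(\varepsilon)+O(1/M)$, where $\tau$ is linear on $[0,k_0]$, vanishes at $0$, and equals $\ell$ on $[k_0,L]$. For $j\le2n+1$ we have $a_j<k_0$, hence $\tau(a_j)<\ell(a_j)$ and $\tau(b_j)\le\ell(b_j)$. Choose $\varepsilon$ small and then $M$ large. The chord of $e^{S_n}$ over $[a_j,b_j]$ then lies below $\ell$ on $\Omega_j$. All gates are open in this chord, so it is the local solution.

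The next error is therefore $e^{S_{n+1}}$, and the scheme ends after exactly $K/2$ iterations. The same argument with $\delta=0$ covers block Jacobi-Newton. Finally, Theorem 1 gives $u_K^{\rm R}\ge u^{\rm T}_{K/2}=u^*$.

(b) Write the grid as $\{1-H,\dots,H\}^2$. In each coordinate, a block is given by $x\le0$ or $x\ge1$, and its subdomain by $x\le\delta$ or $x\ge1-\delta$, respectively. For $0\le j<\delta$, let lane $j$ be the lattice path with successive corners

$$(-j,\delta+1),\quad(-j,\delta-j),\quad(\delta-j,\delta-j),\quad(\delta-j,-j),\quad(\delta+1,-j).$$

The lanes lie on distinct diagonal translates of one staircase, so they are disjoint. Join consecutive lanes alternately at their right ends and at their top ends. This produces a single path, starting at the top of lane $0$.

Let $A$ be $\operatorname{tridiag}(-1,2,-1)$ along the path and the identity elsewhere. Off the path, $\beta$ and all iterates vanish, so those nodes can be ignored. Number the nodes along the path and put the gates at the points $(\delta-j,\delta-j)$.

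The north-east subdomain contains the whole path, so its local solution is exact. Its block contains every gate. All gates are therefore open after gluing, and $u_1^{\rm T}=u^*$.

The north-west subdomain contains the path except for the right ends of the lanes, which lie in the south-east block. The south-east subdomain contains the path except for the top ends, which lie in the north-west block. These two subdomains split into $\delta+1$ intervals of the path, which are solved independently and may be treated as separate subdomains. Consecutive intervals overlap in the interior of one lane. Lemma 3 applies with $J=\delta+1$ and $\nu=2$. □

In (a), adding overlap to block Jacobi-Newton exactly doubles the iteration count. In (b), the matrix describes a thin conducting channel near the cross point. At fixed relative overlap, the lower bound for RASPEN is then inversely proportional to the mesh size.

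## 5 A porous medium example

The nonlinearities above were designed for the lower bounds. Linear gluing can also fail for $\beta(u)=u^{1/10}$, $u\ge0$, the nonlinearity in the experiment of [2].

**Proposition 2** *Take this $\beta$ at every node, the tridiagonal matrix of Section 3, and the uniform decomposition with $K=2$, $H=5$, $\delta=1$ and RAS weights. For some $r>0$, the two-step iterate of $u_0=0$ is well defined and has a negative component.*

*Proof* We first construct a positive vector $v$ on $\Omega_2=\{5,\dots,10\}$, with $v_4=v_{11}=0$, such that $\beta(v)+Av=\alpha\mathbf 1_7$ there.

Set $v_{10}=2^{-10}$, so that $\beta(v_{10})=1/2$. The equations at nodes $10$, $9$ and $8$ give $v_9=\frac12+2v_{10}$, then $v_7>v_8>1$, and $v_7>f(1/2)$, where

$$f(\xi)=3\xi+2\beta(\xi)+\beta(2\xi+\beta(\xi)).$$

The equations at nodes $5$ and $6$ read $v_6=2v_5+\beta(v_5)$ and $v_7=f(v_5)$. As $f$ is increasing and unbounded, they determine $v_5>1/2$ and $1<v_6<v_7$. The equation at node $7$ then defines $\alpha>0$.

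Let $r=\alpha\mathbf 1_7+\varepsilon\mathbf 1$. Then $G(0)>0$, so the Newton step is defined. As $\varepsilon\to0$, the vector $G(0)$ tends to zero on the first block and to $v$ on the second. On the first block $\beta'(G(0))\to\infty$, so $u_1^{\rm T}\to0$ there. On the second block $u_1^{\rm T}\to v-w$, where $w_5=v_5$, $w_{11}=0$ and

$$w_{k-1}-w_k=w_k-w_{k+1}+\beta'(v_k)w_k,\qquad 6\le k\le10.$$

We have $\beta'(v_{10})=51.2$, $\beta'(v_9)\le0.2$, and $\beta'(v_k)\le0.1$ for $k=6,7,8$. The recurrence bounds the ratios $w_k/w_{10}$, for $k=9,8,7,6,5$, by $53.2$, $117$, $191$, $284$ and $406$. Hence $w_{10}>1/812>v_{10}$, and $u_1^{\rm T}(10)<0$ for small $\varepsilon$. □

## 6 Conclusion

The equivalence between preconditioned Newton and the two-step scheme does not extend to overlapping subdomains, even up to a constant factor in the iteration count. The two-step scheme remains globally convergent. However, already for the one-dimensional Laplacian, no fixed partition of unity guarantees monotonicity or prevents a slowdown of order $K$ relative to Newton's method.

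From a subsolution, gluing by the maximum removes both defects without additional solves. Under condition $(C)$ it improves on RASPEN by at most a factor two, and this factor is attained. At cross points the gain can be unbounded.

These are worst-case results for undamped methods. We have not treated line searches, nor decided whether order $K$ is the largest possible number of two-step iterations needed to halve the error for general concave $\beta$.
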